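# A SHORT CONVERGENCE PROOF FOR ASYNCHRONOUS PARALLEL NONLINEAR MULTISPLITTING RELAXED ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Wang and Evans proved two local convergence theorems for asynchronous nonlinear multisplitting AOR methods, one for exact scalar solves and one for consistent Newton-type steps. They assume that the Jacobian at the solution is an $H$-matrix and that the splittings are smooth and compatible with its comparison matrix. We derive both theorems from one elementary estimate for a single scalar relaxation. Under the same hypotheses, the argument shows that the restriction $r\le\omega$ on the parameters can be dropped. It suffices that $0\le r<2/(1+\rho)$ and $0<\omega<2/(1+\rho)$, where $\rho$ is the spectral radius of the absolute value of the Jacobi iteration matrix.

## 1. Introduction

We are concerned with the parallel solution of

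$$F(x)=0,\qquad F:\mathcal D\subset R^n\to R^n. \tag{1.1}$$

Let $J_1,\dots,J_\alpha$ be nonempty, possibly overlapping sets whose union is $\{1,\dots,n\}$. A *nonlinear multisplitting* of $F$ consists of pairs $(f^{(i)},E_i)$, $i=1,\dots,\alpha$, such that

a) $f^{(i)}:\mathcal D\times\mathcal D\to R^n$ and $f^{(i)}(x;x)=F(x)$ on $\mathcal D$;

b) $E_i=\mathrm{diag}(e_1^{(i)},\dots,e_n^{(i)})\ge0$, $e_m^{(i)}=0$ for $m\notin J_i$, and $\sum_iE_i=I$.

Matrix multisplittings are due to O'Leary and White [2], and the nonlinear form to Frommer [3]. Asynchronous nonlinear methods were studied in [4] and [6]–[8]. Bai, Wang and Evans [1] introduced two accelerated overrelaxation (AOR) models that allow partial sweeps and unbounded componentwise delays. They established local convergence when $F'(x^*)$ is an $H$-matrix, the splittings satisfy condition (3.1) below, and $0<r\le\omega<2/(1+\rho)$.

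The proof in [1] constructs and differentiates the mapping that represents a whole sweep. It bounds the resulting AOR matrix by a comparison inequality for inverses of $H$-matrices and a Perron vector, and then applies three lemmas from [5]. The second model needs a separate linearization. The general theory of asynchronous iterations [9]–[12] can supply the final passage to the limit, but only after a contraction estimate for the sweeps has been proved.

In this paper no sweep is differentiated and no iteration matrix is formed. The observation is that (3.1), read entry by entry, lets each scalar relaxation obey the same bound as a relaxed Jacobi step, whichever of the preceding components have been refreshed. Thus a single estimate, Lemma 1, covers both models, both parameters and all partial sweeps. Apart from the Neumann series and the definition of the derivative, we use only the implicit function theorem for one scalar equation, and that only for the first model.

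The surrounding ideas are classical. Induction over the components in a weighted maximum norm is the usual treatment of Gauss–Seidel iterations under diagonal dominance; see [11], and [13] for an asynchronous linear SOR estimate in such a norm. The shrinking boxes come from the work of Chazan and Miranker [9], El Tarazi [10] and Bertsekas (see [11], [12]); we give that short argument in full. For linear synchronous AOR, parameters with $r>\omega$ are familiar from extrapolation [14]. We know of no other proof of the theorems of [1] in their full generality. Our detailed comparison is with [1], since the full texts of the related papers [4], [6], [7] were not available to us.

## 2. Asynchronous Relaxed Method Models

At step $p\in N_0=\{0,1,2,\dots\}$, processor $i$ treats a possibly empty set $J_i(p)\subseteq J_i$ of components. It reads the delayed vector

$$y^{i,p}=\big(x_1^{s_1^{(i)}(p)},\dots,x_n^{s_n^{(i)}(p)}\big)^T,\qquad s_m^{(i)}(p)\in N_0 .$$

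Put $s(p)=\min_{i,m}s_m^{(i)}(p)$. We require that

a) every $m\in J_i$ belongs to $J_i(p)$ for infinitely many $p$;

b) $s_m^{(i)}(p)\le p$ for all $i,m,p$, and $s(p)\to\infty$ as $p\to\infty$.

The processor runs through $m=1,\dots,n$ with the working vector

$$u^{i,p,m}=\big(\tilde x_1^{i,p},\dots,\tilde x_{m-1}^{i,p},y_m^{i,p},\dots,y_n^{i,p}\big)^T .$$

If $m\in J_i(p)$, it computes a number $\hat x_m^{i,p}$ by one of the two rules below and sets

$$\tilde x_m^{i,p}=(1-r)y_m^{i,p}+r\hat x_m^{i,p},\qquad x_m^{i,p}=(1-\omega)y_m^{i,p}+\omega\hat x_m^{i,p}. \tag{2.1}$$

If $m\notin J_i(p)$, it sets $\tilde x_m^{i,p}=y_m^{i,p}$ and $x_m^{i,p}=x_m^p$. The next iterate is

$$x_m^{p+1}=\sum_{i=1}^{\alpha}e_m^{(i)}x_m^{i,p},\qquad m=1,\dots,n. \tag{2.2}$$

In both rules, write $x=y^{i,p}$ and $u=u^{i,p,m}$.

**Method I:** $\hat x_m^{i,p}$ is the root $\xi$ of

$$f_m^{(i)}(x;u_1,\dots,u_{m-1},\xi,u_{m+1},\dots,u_n)=0. \tag{2.3}$$

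As in [1], the root meant is the locally unique one near $x_m^*$, where $x^*$ is the solution of (1.1) being sought.

**Method II:** For given approximations $H_{mm}^{(i)}$ to $\partial f_m^{(i)}/\partial u_m$,

$$\hat x_m^{i,p}=u_m-\frac{f_m^{(i)}(x;u)}{H_{mm}^{(i)}(x;u)}. \tag{2.4}$$

To measure progress, let

$$\gamma_m(p)=\sum_{i:\,m\in J_i(p)}e_m^{(i)}$$

be the weight given to new values of component $m$ at step $p$. By a) and $\sum_iE_i=I$, it is positive for infinitely many $p$. Set $p_0=0$. Given $p_k$, let $q_k\ge p_k$ be the least integer such that $s(p)\ge p_k$ for all $p\ge q_k$. Let $p_{k+1}$ be the least integer such that every $m$ has $\gamma_m(p)>0$ for some $p$ with $q_k\le p<p_{k+1}$. All these integers are finite.

## 3. Preliminary Knowledge

Absolute values and inequalities are understood entrywise. Let $x^*$ be a solution of (1.1) in the interior of $\mathcal D$, and let each $f^{(i)}$ be differentiable at $(x^*;x^*)$. Write

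$$A=(a_{mj})=F'(x^*)=D-B,\qquad D=\mathrm{diag}(A),\qquad \langle A\rangle=|D|-|B|.$$

Recall that $A$ is an $H$-matrix exactly when $D$ is nonsingular and $\rho:=\rho(|D|^{-1}|B|)<1$.

Let $M_i=\partial_2f^{(i)}(x^*;x^*)$ be the derivative in the second argument, and let $D_i=\mathrm{diag}(M_i)$. Define $L_i=(l_{mj}^{(i)})$ by $l_{mj}^{(i)}=-(M_i)_{mj}$ if $m,j\in J_i$ and $j<m$, and $l_{mj}^{(i)}=0$ otherwise. Define $V_i$ by $A=D_i-L_i-V_i$; this matrix is called $U_i+N_i$ in [1].

Throughout, we assume that $A$ is an $H$-matrix, that

$$\langle A\rangle=|D_i|-|L_i|-|V_i|,\qquad i=1,\dots,\alpha, \tag{3.1}$$

and that

$$0\le r<\frac2{1+\rho},\qquad 0<\omega<\frac2{1+\rho}. \tag{3.2}$$

Condition (3.1) is [1, (4.5)], and (3.2) is weaker than [1, (4.6)].

Choose $\lambda\in(\rho,1)$ with $r,\omega<2/(1+\lambda)$. With $K=|D|^{-1}|B|$ and $\mathbf 1=(1,\dots,1)^T$, put $v=\sum_{\nu\ge0}(K/\lambda)^\nu\mathbf 1$. Then $v\ge\mathbf 1$ and $Kv=\lambda(v-\mathbf 1)$, so

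$$\sum_{j\ne m}|a_{mj}|v_j<\lambda|a_{mm}|v_m,\qquad m=1,\dots,n. \tag{3.3}$$

Let $\|z\|=\max_m|z_m|/v_m$. Both methods commute with translations, so in the proofs we take $x^*=0$. We write $Q_t=\{z:\|z\|\le t\}$. The symbols $O(t)$ and $o(t)$ refer to $t\to0$, uniformly in $x,u\in Q_t$.

For $m\in J_i$, put $\mu_{im}=(M_i)_{mm}$. The diagonal of (3.1) says that $|\mu_{im}|=|a_{mm}|+|\mu_{im}-a_{mm}|$. Since $a_{mm}\ne0$, it follows that $\mu_{im}\neq0$ and

$$\kappa_{im}:=a_{mm}/\mu_{im}\in(0,1].$$

The function $\varphi(\sigma)=|1-\sigma|+\lambda\sigma$ equals $1$ at $\sigma=0$ and is less than $1$ for $0<\sigma<2/(1+\lambda)$. Hence

$$\varphi(r\kappa_{im})\le1,\qquad \theta:=\max_{i,\;m\in J_i}\varphi(\omega\kappa_{im})<1. \tag{3.4}$$

**Lemma 1.** *Fix $i$ and $m\in J_i$, and write $\mu=\mu_{im}$, $\kappa=\kappa_{im}$. Let $T$ be a real function, defined near $(0,0)$, with*

$$T(x,u)=u_m-f_m^{(i)}(x;u)/\mu+o(t). \tag{3.5}$$

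*Then for all sufficiently small $t>0$ the following holds. If $x,u\in Q_t$ differ only in components $j\in J_i$ with $j<m$, then*

$$|(1-\tau)x_m+\tau T(x,u)|\le\varphi(\tau\kappa)\,tv_m\qquad\text{for all }\tau\ge0. \tag{3.6}$$

*Proof.* Write $l_j=l_{mj}^{(i)}$. Wherever $u_j\ne x_j$, we have $(M_i)_{mj}=-l_j$. Therefore

$$f_m^{(i)}(x;u)=[Ax+M_i(u-x)]_m+o(t)=a_{mm}x_m+S+o(t),$$

where

$$S=\sum_{j\ne m}\big((a_{mj}+l_j)x_j-l_ju_j\big).$$

The off-diagonal entries of (3.1) say that $|a_{mj}+l_j|+|l_j|=|a_{mj}|$, so $|S|\le t\sum_{j\ne m}|a_{mj}|v_j$. Since $u_m=x_m$, (3.5) gives

$$|T-(1-\kappa)x_m|\le|S|/|\mu|+o(t)\le\kappa\lambda\,tv_m$$

for small $t$, because the strict inequality (3.3) absorbs the term $o(t)$. Now (3.6) follows from

$$(1-\tau)x_m+\tau T=(1-\tau\kappa)x_m+\tau\big(T-(1-\kappa)x_m\big).\qquad\square$$

## 4. Convergence Analysis of Method I

Let $c$ be the smallest positive weight $e_m^{(i)}$, and put $\beta=1-c(1-\theta)\in(0,1)$.

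**Theorem 1.** *Let $x^*$ solve (1.1), and let $(f^{(i)},E_i)$ be a nonlinear multisplitting of $F$ with each $f^{(i)}$ continuously differentiable near $(x^*;x^*)$. Suppose that $F'(x^*)$ is an $H$-matrix and that (3.1) and (3.2) hold. Then there is $\delta>0$ with the following property. For every $x^0$ with $\|x^0-x^*\|\le\delta$, and all index sets and delays satisfying a) and b) of Section 2, Method I is well defined and*

$$\|x^p-x^*\|\le\beta^k\|x^0-x^*\|\qquad\text{for all }k\in N_0,\ p\ge p_k. \tag{4.1}$$

*In particular, $x^p\to x^*$.*

*Proof.* **Part I. The scalar solve satisfies (3.5).** Let $m\in J_i$. Since $\mu_{im}\ne0$, the implicit function theorem shows that for $(x,u)$ near $(0,0)$, equation (2.3) has a unique root $T(x,u)$ near $0$. This root is continuously differentiable and $T(0,0)=0$, so $T=O(t)$. Linearizing (2.3) gives

$$0=f_m^{(i)}(x;u)+\mu_{im}(T-u_m)+o(t),$$

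which is (3.5). Choose $\delta$ so small that, for each of the finitely many pairs $(i,m)$, $T$ is defined on $Q_\delta\times Q_\delta$ and Lemma 1 applies for $0<t\le\delta$.

**Part II. One step.** Let $0<t\le\delta$, and suppose that $x^q\in Q_t$ for $s(p)\le q\le p$. We claim that $x^{p+1}$ is well defined and that, for each $m$,

$$x_m^{p+1}=x_m^p\ \text{ if }\gamma_m(p)=0,\qquad |x_m^{p+1}|\le\beta tv_m\ \text{ if }\gamma_m(p)>0. \tag{4.2}$$

Fix $i$. Since $Q_t$ is a product of intervals, it contains $u^{i,p,1}=y^{i,p}$. Suppose that it contains $u^{i,p,m}$. This vector differs from $y^{i,p}$ only in components $j<m$ that belong to $J_i(p)\subseteq J_i$. If $m\in J_i(p)$, we may therefore apply Lemma 1 with $\tau=r$ and with $\tau=\omega$. By (2.1) and (3.4),

$$|\tilde x_m^{i,p}|\le tv_m,\qquad |x_m^{i,p}|\le\theta tv_m. \tag{4.3}$$

If $m\notin J_i(p)$, the working vector does not change. In both cases it stays in $Q_t$, so by induction on $m$, (4.3) holds for every $m\in J_i(p)$.

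Write $\gamma=\gamma_m(p)$. If $\gamma=0$, then (2.2) gives $x_m^{p+1}=x_m^p$. Otherwise $c\le\gamma\le1$, and (2.2) gives

$$|x_m^{p+1}|\le(\gamma\theta+1-\gamma)\,tv_m\le\beta tv_m.$$

This proves (4.2).

**Part III. Convergence.** Let $x^0\in Q_t$ with $0<t\le\delta$. By (4.2) and induction on $p$, all iterates exist and lie in $Q_t$.

Suppose that $x^p\in Q_{\beta^kt}$ for all $p\ge p_k$. Then Part II applies, with radius $\beta^kt$, at every step $p\ge q_k$. At each of these steps, component $m$ either is unchanged or is placed in $[-\beta^{k+1}tv_m,\,\beta^{k+1}tv_m]$. The second event occurs at least once before step $p_{k+1}$. Hence $x^p\in Q_{\beta^{k+1}t}$ for all $p\ge p_{k+1}$. Induction on $k$ and the choice $t=\|x^0\|$ (or $t\to0$ if $x^0=0$) give (4.1). $\square$

## 5. Convergence Analysis of Method II

**Theorem 2.** *Assume the hypotheses of Theorem 1, except that each $f^{(i)}$ need only be defined near $(x^*;x^*)$ and differentiable at that point. For $m\in J_i$, let $H_{mm}^{(i)}$ be defined near $(x^*;x^*)$ and continuous at that point, with $H_{mm}^{(i)}(x^*;x^*)=\mu_{im}$. Then the conclusions of Theorem 1 hold for Method II.*

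*Proof.* We have $f_m^{(i)}(x;u)=O(t)$ and $1/H_{mm}^{(i)}(x;u)=1/\mu_{im}+o(1)$. So the right side of (2.4) is defined near $(0,0)$ and satisfies (3.5). Choose $\delta$ as in Part I above. Parts II and III apply unchanged. $\square$

Theorems 1 and 2 contain Theorems 1 and 2 of [1], together with the case $r=0$ stated there without proof. Three remarks conclude the paper.

**Remark I:** Let the $f^{(i)}$ be continuously differentiable near $(x^*;x^*)$. Theorem 2 applies directly to the AOR-Newton method. By the mean value theorem it also applies to the AOR-Steffensen method, where the divisor is taken to be the partial derivative when the residual vanishes. The AOR-Chord method is covered when all its nonzero difference steps are bounded in absolute value by a sufficiently small constant. Indeed, the error in (3.5) is then at most $\varepsilon t$ for small $t$, with $\varepsilon$ as small as we please, and the strict inequality (3.3) absorbs such an error too.

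**Remark II:** Suppose that $p-s(p)\le d$ for all $p$, and that every component receives positive weight at least once in any $b$ consecutive steps. Then $p_{k+1}\le p_k+d+b$, and (4.1) gives $R$-linear convergence with factor at most $\beta^{1/(d+b)}$.

**Remark III:** The proof also avoids two steps of [1] that need more than the stated hypotheses. The matrix estimate leading to [1, (4.24)] replaces $|L_i|+|V_i|$ by $|B|$, which follows from (3.1) only when $D_i=D$; the factors $\kappa_{im}$ handle the general case. The componentwise remainder bound [1, (4.17)] does not follow from differentiability; Lemma 1 needs only a remainder that is small relative to the radius of the box.
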